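# Interpolating Arithmetic Read-Once Formulas in Parallel from Pairs of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An arithmetic read-once formula combines constants and variables by $+,-,\times,/$ and uses no variable twice. Bshouty and Cleve gave a Las Vegas algorithm that interpolates such a formula on $n$ variables in $O(\log^2 n)$ parallel steps with $O(n^4)$ processors, over any field with at least $3(n^2+3n-2)$ elements. We give a short, self-contained proof of their theorem. After a change of coordinates, each gate becomes an associative operation $(s+t+\alpha st)/(1+\beta st)$ whose two constants can be read off a two-variable projection. These constants also determine the shape of the formula. The proof improves the bounds to $O(\log n)$ steps, $O(n^3)$ processors and $O(n^2)$ queries, over any field with at least $8n-4$ elements.

## 1 Introduction

To interpolate a formula is to produce an equivalent one, given only a black box that evaluates it at chosen points. Bshouty, Hancock and Hellerstein [BHH95] solved this problem for arithmetic read-once formulas (AROFs) over large fields in randomized polynomial time. Bshouty and Cleve [BC98] solved it in parallel, with the bounds quoted above and $O(n^3)$ queries. Over fields of size $o(n/\log n)$ there is no efficient parallel algorithm (see [BC98]).

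The proof in [BC98] examines three variables at a time, using subroutines from [BHH95]. Fixing the other variables may make two gates collapse into one, so it first shows that a random assignment avoids all such collapses. It then builds a graph on pairs of variables and compresses it to a tree. Finally, it finds the constants by recursing on a balanced decomposition of that tree. We know of no later proof of the theorem. The later algorithms of [SV14, MV18] concern formulas without division, and the reconstruction in [SV14] also uses three-variable projections (see [V16]).

We present a Las Vegas algorithm for fields of size at least $8n-4$ that takes $O(\log n)$ expected steps on an EREW PRAM with $O(n^3)$ processors. The idea is to measure the value on each wire by the output it causes when the rest of the formula is held fixed. In these coordinates all gates have a common identity element, so a fixed subformula simply drops out. Each gate can therefore be observed, together with its constants, through two variables. No analysis of collapsing and no recursion is needed, and the only outside result used is a bound for parallel sorting.

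Several ingredients have earlier sources. The basis in Section 3 and the use of random justifying assignments come from [BHH95]. Labeling a pair of variables by the type of its lowest common ancestor is standard [HH91, BHH95, SV14], and without division our finer label is closely related to the constant detected by the commutator in [SV14]. Changing coordinates to give a product an identity is Albert's isotopy [A42], often called Kaplansky's trick. The resulting operations are the rational formal group laws studied by Coleman and McGuinness [CM91]. That a tree can be recovered from the colors of lowest common ancestors is due to Gurvich [G84] and to Böcker and Dress [BD98]. We prove everything we need from these sources. Our contribution is the normal form in Lemma 3 and its use for interpolation.

## 2 Identification with queries

The target is an AROF $f$ over a field $\mathcal K$. A *membership query* returns the value of $f$ at a chosen point of $\mathcal K^n$. The algorithm must output an AROF computing the same rational function. It is given a large enough finite set $S\subseteq\mathcal K$, from which it can sample uniformly.

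An $n$-variable target depends on all of $x_1,\dots,x_n$. The same is needed in [BC98], whose total justifying assignments exist only in that case. Remark 2 treats targets with missing variables.

Field operations have unit cost. They comprise arithmetic, equality tests, and finding the roots of a quadratic that splits over $\mathcal K$, which is a square root computation if the characteristic is not 2. Square roots are also assumed in [BHH95], on which [BC98] relies. Remark 1 shows that every interpolation algorithm must be able to solve such quadratics, so nothing is lost by including this operation.

## 3 Preliminaries

A *Möbius map* is a nonconstant function $(px+q)/(rx+s)$. These maps form a group under composition. Each is itself an AROF, since it is affine if $r=0$ and equals $p/r+(q-ps/r)/(rx+s)$ otherwise.

After the constant subformulas of $f$ are evaluated, a gate with a constant input is a Möbius map of its other input. Subtraction and division reduce to $+$ and $\times$ through the maps $-x$ and $1/x$. We may thus regard $f$ as a binary tree with leaves $1,\dots,n$, with $+$ or $\times$ at each internal node, and with a Möbius map applied to the output of each of the $2n-1$ nodes. Write $L(v)$ for the set of leaves in the subtree rooted at $v$, and $\operatorname{lca}$ for lowest common ancestor.

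We represent a fraction $p/q$ by the column vector $(p,q)$. Möbius maps become invertible $2\times2$ matrices, and the binary operations become
$$(p,q)\boxplus(p',q')=(pq'+p'q,\;qq'),\qquad (p,q)\boxtimes(p',q')=(pp',\;qq').$$
A leaf $i$, and a node $v$ with children $u,w$ and operation $\star\in\{\boxplus,\boxtimes\}$, compute
$$G_i=A_i\,(x_i,1),\qquad G_v=A_v\,(G_u\star G_w),$$
where $A_i$ and $A_v$ are invertible. The root computes a pair $F=(P,Q)$ of multilinear polynomials, and $f=P/Q$. A query at $b$ returns $P(b)/Q(b)$. This is $\infty$ if only the denominator vanishes, and ERROR if both vanish. These are the evaluation rules of [BHH95, BC98] in vector form.

**Property 1.** Each $\star\in\{\boxplus,\boxtimes\}$ is bilinear and commutative. Moreover:

1. If $pq\ne0$, the linear map $\xi\mapsto\xi\star(p,q)$ is invertible. Its determinant is $q^2$ or $pq$.
2. There are zero divisors: $(1,0)\boxplus(1,0)=(1,0)\boxtimes(0,1)=(0,0)$.

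Fix $a\in\mathcal K^n$. For $I\subseteq\{1,\dots,n\}$, let $F_I=(P_I,Q_I)$ be $F$ with $a_k$ substituted for $x_k$ for all $k\notin I$. If $f(a)\in\mathcal K$, that is, if $Q(a)\neq0$, then $Q_I\ne0$ and the *projection* $f_I=P_I/Q_I$ is a rational function. We write $f_i$ and $f_{ij}$ for $f_{\{i\}}$ and $f_{\{i,j\}}$.

Call $a$ *justifying* if $f(a)\in\mathcal K$ and none of $f_1,\dots,f_n$ is constant. In that case each $f_i$ is a Möbius map, the values of $F_{\{i\}}$ span $\mathcal K^2$, and $f_I$ is nonconstant for every nonempty $I$.

Fix also a three-element set $T\subseteq S$.

**Lemma 1:** *If $f(a)\in\mathcal K$ and $|I|\le2$, then $f_I$ can be computed in $O(1)$ steps by querying the points whose coordinates lie in $T$ on $I$ and agree with $a$ elsewhere.*

**Proof:** We seek multilinear polynomials $P',Q'$ in the variables of $I$, not both zero, such that
$$P'(b)\,Q_I(b)=Q'(b)\,P_I(b)\qquad\text{for all } b\in T^I.$$
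The answer at $b$ gives $F_I(b)$ up to a nonzero scalar, so this is a known linear system of constant size. It has the solution $(P_I,Q_I)$. For any solution, $P'Q_I-Q'P_I$ vanishes on $T^I$ and has degree at most 2 in each variable, so it is zero. Hence $Q'\ne0$ and $P'/Q'=f_I$. $\square$

## 4 Normalization of Operations

For $c=(\alpha,\beta)\in\mathcal K^2$, define
$$s\oplus_c t=\frac{s+t+\alpha st}{1+\beta st}.$$
We apply $\oplus_c$ only to nonconstant rational functions of disjoint sets of variables. Such functions are algebraically independent, so they may be substituted into any rational identity.

The operation describes multiplication in the algebra $R_c=\mathcal K[z]/(z^2-\alpha z-\beta)$, where
$$(sz+1)(tz+1)=(s+t+\alpha st)\,z+(1+\beta st).\tag{1}$$
Call $c$ *split* if $z^2-\alpha z-\beta=(z-\lambda)(z-\mu)$ for some $\lambda,\mu\in\mathcal K$.

**Lemma 2:** *Given a split $c$, one can find in $O(1)$ steps a Möbius map $\varphi$ and an operation $*\in\{+,\times\}$ such that $\varphi(s\oplus_c t)=\varphi(s)*\varphi(t)$. In particular, $\oplus_c$ is associative and commutative.*

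**Proof:** Putting $z=\lambda$ in (1) gives
$$(1+\lambda s)(1+\lambda t)=(1+\beta st)\bigl(1+\lambda(s\oplus_c t)\bigr),$$
and likewise for $\mu$. If $\lambda\ne\mu$, dividing the two identities shows that $\varphi(s)=(1+\lambda s)/(1+\mu s)$ works with $\times$. If $\lambda=\mu$, then $\alpha=2\lambda$, and $\varphi(s)=s/(1+\lambda s)$ satisfies
$$\varphi(s\oplus_c t)=\frac{s+t+2\lambda st}{(1+\lambda s)(1+\lambda t)}=\varphi(s)+\varphi(t).\qquad\square$$

The next lemma is the main step. It says that a gate looks the same through two variables as it does through all the variables below it.

**Lemma 3:** *Let $a$ be justifying, with $f(a)=0$. For each node $v$ with children $u,w$ there is a split $c$, called the* color *of $v$, such that*
$$f_{I\cup J}=f_I\oplus_c f_J\qquad\text{for all nonempty } I\subseteq L(u),\ J\subseteq L(w).$$

**Proof:** Scale the matrix at the root so that $F(a)$ equals $e=(0,1)$.

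Let $y$ be any node. When the variables outside $L(y)$ are fixed according to $a$, each gate above $y$ acts linearly on its one remaining input. So $F_{L(y)}=M_yG_y$ for a constant matrix $M_y$. This matrix is invertible, because its image contains the values of $F_{\{i\}}$ for any $i\in L(y)$, and these span $\mathcal K^2$.

Let $\star$ be the operation at $v$, and define a bilinear product on $\mathcal K^2$ by
$$\xi\cdot\eta=M_vA_v\bigl(M_u^{-1}\xi\star M_w^{-1}\eta\bigr).$$
Then $F_{L(v)}=F_{L(u)}\cdot F_{L(w)}$. Fixing further variables in this polynomial identity gives
$$F_{I\cup J}=F_I\cdot F_J\qquad\text{for all } I\subseteq L(u),\ J\subseteq L(w).\tag{2}$$

Take $I=\{i\}$ and $J=\emptyset$. Since $F_\emptyset=e$ and the values of $F_{\{i\}}$ span $\mathcal K^2$, we get $\xi\cdot e=\xi$ for all $\xi$. Symmetrically, $e\cdot\eta=\eta$ for all $\eta$. The product is therefore determined by the square of the other basis vector $z=(1,0)$. If $z\cdot z=\alpha z+\beta e$, then it is the product of $R_c$ for $c=(\alpha,\beta)$, with $(p,q)$ identified with $pz+q$.

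Since $F_I=Q_I\,(f_Iz+1)$, and likewise for $J$, equations (1) and (2) give $f_{I\cup J}=f_I\oplus_c f_J$. Finally, the product inherits zero divisors from $\star$. Thus $R_c$ is not a field, and $c$ is split. $\square$

## 5 Parallel Learning Algorithm

The algorithm draws a justifying assignment, finds the colors and the tree that they determine, and replaces each color by ordinary gates.

### 5.1 Finding a Justifying Assignment

**Lemma 4:** *A uniformly random $a\in S^n$ is justifying with probability at least $1-(4n-2)/|S|$.*

**Proof:** Call a node $v$ *bad* if $G_v(a)$ has a zero entry. For $i\in L(v)$, consider the path from $i$ up to $v$. Its *side inputs* are the children of path nodes that are not themselves on the path. If no side input is bad, then by Property 1, fixing all variables but $x_i$ according to $a$ gives
$$G_v=N\,(x_i,1)\quad\text{with } N \text{ invertible}.\tag{3}$$
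Taking $v$ to be the root shows that $a$ is justifying if no node is bad.

Now fix a node $v$ and one leaf $i\in L(v)$, and draw $a_i$ last. The side inputs do not depend on $a_i$. If none is bad, then by (3) both entries of $G_v$ are nonzero polynomials of degree at most 1 in $x_i$, so at most two values of $a_i$ make $v$ bad. Hence the probability that $v$ is bad while none of its proper descendants is bad is at most $2/|S|$. If any node is bad, this event occurs for at least one of the $2n-1$ nodes. $\square$

### 5.2 Determining the Skeleton in Parallel

Suppose that $a$ is justifying and $f(a)=0$. For $i\ne j$, let $c(i,j)=(\alpha,\beta)$ be the color of $\operatorname{lca}(i,j)$. Lemma 3 gives $f_{ij}=f_i\oplus_{c(i,j)}f_j$, which rearranges to
$$\alpha-\beta f_{ij}=\frac{f_{ij}-f_i-f_j}{f_i\,f_j}.\tag{4}$$
As $f_{ij}$ is nonconstant, (4) determines $(\alpha,\beta)$ uniquely. Clearing denominators and comparing coefficients turns it into a linear system of constant size.

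Contract every edge of the tree that joins two internal nodes of the same color, and call the resulting colored tree the *skeleton*. From now on, $L$ and $\operatorname{lca}$ refer to the skeleton. Each internal node has at least two children, adjacent internal nodes have different colors, and $c(i,j)$ is still the color of $\operatorname{lca}(i,j)$. By Lemma 3 and associativity, a node $v$ with color $c$ and children $u_1,\dots,u_m$ satisfies
$$f_{L(v)}=f_{L(u_1)}\oplus_c\cdots\oplus_c f_{L(u_m)}.\tag{5}$$

A color may recur along a path to the root. The following algorithm tells its occurrences apart by counting. The index $k$ ranges over the leaves other than $i$ and $j$.

**Algorithm SKELETON**

1. **in parallel for all** $i\ne j$ **do**
   solve (4) for $c(i,j)$.
2. **in parallel for all** $i\ne j$ **do**
   set $d(i,j)=\#\{k: c(i,k)=c(j,k)\ne c(i,j)\}$ and $\ell(i,j)=(c(i,j),d(i,j))$.
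3. **in parallel for all** $i\ne j$ **do**
   give the color $c(i,j)$ to the set $\Lambda(i,j)=\{i,j\}\cup\{k:\ell(i,k)=\ell(i,j)\text{ or }\ell(j,k)=\ell(i,j)\}$.
4. **in parallel for all** $i$ **do**
   list $\{i\}$ and the distinct sets $\Lambda(i,j)$ by increasing size, and make each set a child of the next.

**Lemma 5:** *Given all $f_i$ and $f_{ij}$, algorithm SKELETON constructs the skeleton in $O(\log n)$ steps on an EREW PRAM with $O(n^3)$ processors.*

**Proof:** Let $v=\operatorname{lca}(i,j)$. A leaf $k$ falls under one of two cases.

(i) If $k\in L(v)$, then at least one of $\operatorname{lca}(i,k)$ and $\operatorname{lca}(j,k)$ is $v$.

(ii) If $k\notin L(v)$, then both equal $\operatorname{lca}(v,k)$, a proper ancestor of $v$.

So $d(i,j)$ counts the leaves $k\notin L(v)$ for which $\operatorname{lca}(v,k)$ differs in color from $v$. In particular, $\ell(i,j)$ depends only on $v$. Call it the *label* of $v$.

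Let $v'$ be a proper ancestor of $v$ with the same color. Every leaf counted for $v'$ is counted for $v$. The parent $p$ of $v$ has a different color, so any leaf in the nonempty set $L(p)\setminus L(v)$ is counted for $v$. Such a leaf lies in $L(v')$ and is not counted for $v'$. Thus no proper ancestor of $v$ has the label of $v$.

Cases (i) and (ii) now give $\Lambda(i,j)=L(v)$. Every proper ancestor of $i$ is $\operatorname{lca}(i,j)$ for some $j$, so step 4 lists the path from $i$ to the root. These paths make up the skeleton.

For steps 1–3, assign $n$ processors to each pair. Each table entry is needed by $O(n)$ processors and is copied to them by doubling. Counts and minima are computed by balanced trees. Leaf sets are nested or disjoint, so a node can be named by the size and the least element of its leaf set. Step 4 then sorts $n$ names for each $i$. One more sort, of the $O(n^2)$ parent–child pairs, removes duplicates and groups siblings. An EREW PRAM sorts $m$ keys in $O(\log m)$ steps with $m$ processors [C88], so the bounds follow. $\square$

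### 5.3 Determining the Formula from the Skeleton

All the constants are now known, and it remains to write the formula down. Take $|S|=8n-4$.

**Algorithm INTERPOLATE**

1. Draw $a\in S^n$ uniformly. Query $a$ and all points obtained from it by overwriting one or two coordinates with elements of $T$.
2. If $f(a)\notin\mathcal K$, report FAIL. Otherwise set $\gamma=f(a)$, and replace $f$ by $f-\gamma$ by subtracting $\gamma$ from every answer that lies in $\mathcal K$.
3. Compute all $f_i$ and $f_{ij}$ by Lemma 1. If some $f_i$ is constant, report FAIL.
4. Run SKELETON.
5. **in parallel for all** nodes of the skeleton **do**
   at leaf $i$, place the Möbius map $f_i(x_i)$;
   at a node with color $c$ and inputs $y_1,\dots,y_m$, place $\varphi^{-1}\bigl(\varphi(y_1)*\cdots*\varphi(y_m)\bigr)$, with $\varphi$ and $*$ from Lemma 2.
6. Output the resulting formula plus $\gamma$.

**Theorem 6:** *Let $f$ be an $n$-variable AROF over a field with at least $8n-4$ elements. Algorithm INTERPOLATE makes $O(n^2)$ membership queries in one round and runs in $O(\log n)$ steps on an EREW PRAM with $O(n^3)$ processors. It reports FAIL with probability at most $\frac12$, and otherwise outputs an AROF equivalent to $f$.*

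**Proof:** The algorithm fails exactly when $a$ is not justifying. By Lemma 4, this has probability at most $\frac12$. Otherwise $a$ is also justifying for the AROF $f-\gamma$, which vanishes at $a$, and step 4 finds its skeleton by Lemma 5.

By (5), Lemma 2 and induction, the subformula placed at each node $v$ computes the projection of $f-\gamma$ to $L(v)$. At the root this is $f-\gamma$ itself. The output uses each variable once, so it is an AROF equivalent to $f$.

There are at most $1+3n+9\binom n2$ queries, and each is written down by $n$ processors. Outside SKELETON, the remaining work consists of broadcasts, one test over all leaves, and $O(1)$ operations for each pair of variables and for each node and edge of the skeleton. $\square$

Repeating the algorithm until it succeeds gives a Las Vegas algorithm with at most two trials in expectation. Since
$$3(n^2+3n-2)-(8n-4)=(3n-2)(n+1)>0,$$
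we obtain the theorem of Bshouty and Cleve.

**Corollary 7 [BC98]:** *Over any field with at least $3(n^2+3n-2)$ elements, $n$-variable AROFs can be interpolated exactly by a Las Vegas EREW PRAM algorithm using $O(\log^2 n)$ steps, $O(n^4)$ processors and $O(n^3)$ membership queries.*

Two remarks explain the conventions of Section 2. Neither is used above.

**Remark 1.** Root finding cannot be avoided, in any characteristic. Let $c=(\alpha,\beta)$ be split. By Lemma 2, $x_1\oplus_c x_2$ is computed by an AROF. Its numerator and denominator are coprime, and the numerator involves both variables. So the multilinear pair $(P,Q)$ of any AROF for it is a scalar multiple of $(x_1+x_2+\alpha x_1x_2,\ 1+\beta x_1x_2)$. Queries can therefore be answered from $\alpha$ and $\beta$ alone.

Suppose an interpolation algorithm returns a formula with matrices $A_1,A_2$ at the leaves and $A$ at the root. Then $A(A_1\xi\star A_2\eta)$ is a scalar multiple of the product in $R_c$. By Property 1, $A_1^{-1}(1,0)$ is a zero divisor $pz+q$ of $R_c$, so $-q/p$ is a root of $z^2-\alpha z-\beta$. Thus solving a split quadratic reduces in $O(1)$ steps to interpolation with $n=2$.

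**Remark 2.** If the target may omit some variables, let step 3 discard each $i$ with constant $f_i$ instead of failing, and output $\gamma$ if none remain. Omitted variables are always discarded. By Lemma 4, a trial keeps all the others with probability at least $\frac12$, and its output is then correct. Run $n$ trials in parallel and choose one that keeps the most variables. This stays within the bounds of Corollary 7 and errs with probability at most $2^{-n}$, though the answer is no longer certified.

## References

[A42] A. A. Albert. Non-associative algebras I: Fundamental concepts and isotopy. *Annals of Mathematics*, 43:685–707, 1942.

[BC98] N. H. Bshouty and R. Cleve. Interpolating arithmetic read-once formulas in parallel. *SIAM Journal on Computing*, 27(2):401–413, 1998.

[BD98] S. Böcker and A. W. M. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Advances in Mathematics*, 138:105–125, 1998.

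[BHH95] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning arithmetic read-once formulas. *SIAM Journal on Computing*, 24(4):706–735, 1995. Preliminary version in STOC 1992.

[C88] R. Cole. Parallel merge sort. *SIAM Journal on Computing*, 17(4):770–785, 1988.

[CM91] R. F. Coleman and F. O. McGuinness. Rational formal group laws. *Pacific Journal of Mathematics*, 147(1):25–27, 1991.

[G84] V. A. Gurvich. Some properties and applications of complete edge-chromatic graphs and hypergraphs. *Soviet Mathematics Doklady*, 30:803–807, 1984.

[HH91] T. Hancock and L. Hellerstein. Learning read-once formulas over fields and extended bases. In *Proceedings of the Fourth Workshop on Computational Learning Theory*, 1991.

[MV18] D. Minahan and I. Volkovich. Complete derandomization of identity testing and reconstruction of read-once formulas. *ACM Transactions on Computation Theory*, 10(3), 2018.

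[SV14] A. Shpilka and I. Volkovich. On reconstruction and testing of read-once formulas. *Theory of Computing*, 10(18):465–514, 2014.

[V16] I. Volkovich. Characterizing arithmetic read-once formulae. *ACM Transactions on Computation Theory*, 8(1), 2016. arXiv:1408.1995.
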